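\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\sO}{\mathsf O}
\newcommand{\ED}{\mathsf E_{\mathcal D}}
\newcommand{\esc}{\varepsilon_{\rm sc}}
\newcommand{\epl}{\varepsilon_{\rm pl}}

\title{A Short Proof of the Minimax Excess Risk Bounds\\ for Data-Dependent Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the proof of a theorem of Scaman, Even, Le Bars and
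Massouli\'e, which bounds the minimax excess risk of smooth, strongly convex
learning from both sides by the mean square error of gradient estimators. Their
upper bounds come from two convergence analyses of gradient descent, one up to a
random horizon and one along mini-batch schedules. We replace the first by a loop
invariant, and the second by a recursion between the minimax risks at different
sample sizes. This recovers the bounds for general, deterministic and i.i.d.\
oracles, including their extension to Polyak--\L{}ojasiewicz objectives, with the
same or smaller constants.
\end{abstract}

\section{INTRODUCTION}

A learner who wants to minimize a population risk
$\cL(x)=\E_{\xi\sim\cD}[\ell(x,\xi)]$ can rarely evaluate its gradient. It sees
the gradient of the loss on data that may be scarce, shifted or corrupted, and
that stay the same from one query to the next. How much excess risk does this
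restriction force?

\citet{scaman} answered this question by adapting the oracle model of
\citet{arjevani}. For $\mu$-strongly convex smooth objectives observed through a
translation-invariant \emph{data-dependent oracle} $\sO$, they proved that the
minimax excess risk satisfies
\[
\frac{\sigma_{\cG,2}(\ED|\sO)^2}{2\mu}\;\le\;\esc(\cG,\sO)\;\le\;
\frac{\sigma_{2,\cG}(\ED|\sO)^2}{2\mu},
\]
where the numerators are two versions of the optimal error for estimating a
gradient. The two sides coincide for deterministic oracles, and two finer upper
bounds hold for i.i.d.\ oracles. We call these statements together (their
Propositions 1, 3, 4, 5 and Corollary 1) the main theorem. The original proof is
the only one we know of.

Gradient descent with errors is well understood under the condition of
\citet{polyak63}; see \citet{friedlander} and \citet{karimi}. The obstacle here is
that the initial gap is unbounded over the class, while the noise level is random
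and unobserved. The stopping rule of \citet{polyak22} requires the noise level
$\delta$ and guarantees an error $7\delta^2/\mu$, whereas the theorem needs
$\delta^2/(2\mu)$. \citet{kuruzov} adapt to an unknown $\delta$, but use function
values and also lose in the constant. \citet{scaman} compute a horizon from the
first observation and the mean square error of the estimator. They unroll the
descent up to this random time, and then bound the expectation of a ratio. For
i.i.d.\ oracles, they add a second convergence lemma for arbitrary batch sizes,
apply it after a warm-up, and evaluate it on explicit schedules.

\paragraph{Contributions.} We give a self-contained proof of the whole theorem, in
which two observations replace these computations.
\begin{itemize}
\item On the scale $R=\sqrt{2\mu(\cL-\inf\cL)}$, inexact gradient descent has the
\textbf{loop invariant} $R\le\delta+c$, where $\delta$ is the unknown noise level
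and $c$ is an observable number that contracts at each step. Stopping when $c$ is
small gives the general upper bound, almost surely and with the exact constant.
\item One gradient step on fresh samples can be appended to \emph{any} algorithm.
This gives a \textbf{recursion between minimax risks}, from which each i.i.d.\
bound follows by a numerical induction.
\end{itemize}
The simplification lies in the analysis of the upper bounds. Our lower bound
argument is that of \citet{scaman} in condensed form. The update rule, the use of
the first observation to decide when to stop, and the warm start from a single
sample are also taken from their work.

\paragraph{Outline of the paper.} Section~\ref{sec:setup} recalls the model.
Section~\ref{sec:bounds} states the bounds and explains each argument, and
Section~\ref{sec:app} gives an application. The appendices contain the complete
proofs.

\paragraph{Notations.} The norm $\|\cdot\|$ is Euclidean and $\log$ is the natural
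logarithm. A function is $L$-smooth when its gradient is $L$-Lipschitz. We fix
$0<\mu\le L$ and write $\kappa=L/\mu$ and $\rho=1-1/\kappa$.

\section{PROBLEM SETUP}\label{sec:setup}

The model in this section is that of \citet{scaman}.

\subsection{Statistical learning}

Fix a distribution $\cD$ on a space $\Xi$ and a class $\cG$ of $\cD$-integrable
functions $\Xi\to\R^d$. Write $\ED(g)=\E_{\xi\sim\cD}[g(\xi)]$ and
$\nabla\ell_x=\nabla_x\ell(x,\cdot)$. We consider $L$-smooth objectives
$\cL(x)=\E_{\xi\sim\cD}[\ell(x,\xi)]$ with finite infimum $\cL^*$, such that
$\nabla\ell_x\in\cG$ and $\nabla\cL(x)=\ED(\nabla\ell_x)$ for all $x\in\R^d$. Set
\[
R(x)=\sqrt{2\mu\,(\cL(x)-\cL^*)}.
\]
Let $\cF_{\rm sc}$ consist of those objectives that are $\mu$-strongly convex, and
$\cF_{\rm pl}$ of those that satisfy the Polyak--\L{}ojasiewicz (PL) condition
\begin{equation}\label{eq:pl}
R(x)\le\|\nabla\cL(x)\|\qquad\text{for all }x\in\R^d.
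\end{equation}
Minimizing both sides of
$\cL(y)\ge\cL(x)+\langle\nabla\cL(x),y-x\rangle+\frac\mu2\|y-x\|^2$ over $y$ shows
that $\cF_{\rm sc}\subset\cF_{\rm pl}$.

\subsection{Data-dependent oracles and algorithms}

An \emph{oracle} is a measurable map $(g,z)\mapsto\sO(g,z)$ into a measurable
space $\cO$, together with a law for the seed $z$. The seed is drawn once, and a
query at $x$ is answered by $\sO(\nabla\ell_x,z)$. This answer is understood to be
measurable in $(x,z)$. Like the identity $\nabla\cL(x)=\ED(\nabla\ell_x)$, this
convention is implicit in \citet{scaman}.

An \emph{algorithm} has its own seed $r$, independent of $z$. At each round it
selects a point, and either queries it or returns it as the output $\hat x$. Both
decisions are measurable functions of $r$ and the past answers. The number of
rounds is unrestricted, but a run that never stops has infinite loss. The next
assumption is needed only for the lower bound.

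\begin{assumption}[Translation invariance]\label{ass}
There is a measurable $\tau:\cO\times\R^d\to\cO$ such that $g+w\in\cG$ and
$\sO(g+w,z)=\tau(\sO(g,z),w)$ for all $g\in\cG$, $w\in\R^d$ and $z$.
\end{assumption}

\subsection{Minimax excess risk}

With the infimum ranging over all algorithms, let
\[
\esc(\cG,\sO)=\inf_{\mathsf A}\sup_{\cL\in\cF_{\rm sc}}\E[\cL(\hat x)-\cL^*]
=\frac1{2\mu}\inf_{\mathsf A}\sup_{\cL\in\cF_{\rm sc}}\E[R(\hat x)^2],
\]
and define $\epl$ in the same way from $\cF_{\rm pl}$. Since $\esc\le\epl$, lower
bounds on $\esc$ and upper bounds on $\epl$ hold for both classes.

\subsection{Minimax estimation error}

An \emph{estimator} is a measurable map $\varphi:\cO\to\R^d$. Its error is
${\rm err}_\varphi(g,z)=\|\varphi(\sO(g,z))-\ED(g)\|$. Let $D_\varphi$ be the
lattice supremum of these errors over $\cG$. This is the smallest measurable
function, up to null sets, such that
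\begin{equation}\label{eq:envelope}
\text{for each }g\in\cG,\qquad {\rm err}_\varphi(g,z)\le D_\varphi(z)
\quad\text{for almost every }z.
\end{equation}
The two estimation errors in the theorem are
\[
\sigma_{\cG,2}(\ED|\sO)^2=\inf_\varphi\sup_{g\in\cG}\E[{\rm err}_\varphi(g,z)^2],
\qquad
\sigma_{2,\cG}(\ED|\sO)^2=\inf_\varphi\E[D_\varphi(z)^2].
\]

\section{EXCESS RISK BOUNDS}\label{sec:bounds}

Throughout this section, $\cD$ and $\cG$ are arbitrary.

\subsection{General oracles}

\begin{proposition}\label{prop:lower}
Every oracle satisfying Assumption~\ref{ass} has
\[
\esc(\cG,\sO)\ge\frac{\sigma_{\cG,2}(\ED|\sO)^2}{2\mu}.
\]
\end{proposition}

The proof uses the losses $\frac\mu2\|x\|^2+\langle x,g(\xi)\rangle$. An entire run
on such a loss can be simulated from $\sO(g,z)$, and $-\mu\hat x$ estimates
$\ED(g)$ with error exactly $R(\hat x)$.

For the upper bound, fix an estimator $\varphi$ and a tolerance $\eta>0$. Let $[x]$
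be obtained by rounding each coordinate of $x$ down to a multiple of
$\eta/(L\sqrt d)$, so that $\|x-[x]\|\le\eta/L$. One query then computes
\[
v(x)=\varphi\big(\sO(\nabla\ell_{[x]},z)\big).
\]

\begin{algorithm}[ht]
\caption{Gradient descent with a contracting slack}\label{alg}
\begin{algorithmic}
\STATE $x\gets0$, \ $c\gets\|v(0)\|$
\WHILE{$c>\eta$}
\STATE $x\gets x-v(x)/L$, \ $c\gets\sqrt\rho\,c$
\ENDWHILE
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
For every oracle and every $\cL\in\cF_{\rm pl}$, Algorithm~\ref{alg} stops, and
its output satisfies $R(\hat x)\le D_\varphi(z)+2\eta$ almost surely. Consequently,
\[
\epl(\cG,\sO)\le\frac{\sigma_{2,\cG}(\ED|\sO)^2}{2\mu}.
\]
\end{proposition}

If $v$ is everywhere within $\delta$ of $\nabla\cL$, the PL condition gives
$R(0)\le\delta+\|v(0)\|$. The unobserved part of the initial error is thus at most
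$\delta$, which is the accuracy we are aiming for. Only the observed part has to be
removed, and the algorithm needs no information about $\delta$ to do so.

The rounding serves only to handle the null sets in \eqref{eq:envelope}; see
Remark~\ref{rem:grid}. \citet{gao} similarly query on a grid in order to apply a
union bound in robust optimization.

\subsection{Deterministic oracles}

When $\sO$ ignores its seed, $D_\varphi$ is the constant
$\sup_g{\rm err}_\varphi(g)$ and the two estimation errors agree.
Propositions~\ref{prop:lower} and~\ref{prop:upper} then determine the risk.

\begin{corollary}
If $\sO(g,z)=\tilde\sO(g)$ and Assumption~\ref{ass} holds, then
\[
\esc(\cG,\sO)=\epl(\cG,\sO)
=\frac1{2\mu}\inf_\varphi\sup_{g\in\cG}\|\varphi(\tilde\sO(g))-\ED(g)\|^2.
\]
\end{corollary}

\subsection{A recursion for i.i.d.\ oracles}\label{sec:iid}

Let $\sO_n(g,z)=(\sO(g,z_1),\dots,\sO(g,z_n))$, where the $z_i$ are i.i.d.\ seeds.
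The oracle $\sO_0$ returns a constant. Write
\[
M_n=2\mu\,\epl(\cG,\sO_n),\qquad S_m=\sigma_{\cG,2}(\ED|\sO_m)^2,\qquad
\widetilde\Delta=\frac{\sigma_{2,\cG}(\ED|\sO_1)^2}{2\mu}.
\]
An algorithm may ignore samples, so $M_n$ is non-increasing.
Proposition~\ref{prop:upper} gives $M_1\le2\mu\widetilde\Delta$. We need one more
property of this sequence.

\begin{lemma}\label{lem:rec}
For all integers $k\ge1$ and $m\ge0$ such that $M_k$ and $S_m$ are finite,
\[
M_{k+m}\le\rho M_k+(1-\rho)S_m.
\]
\end{lemma}

The proof runs an arbitrary algorithm on $k$ samples and takes one further step
with the other $m$. The infima over algorithms and estimators are taken inside the
lemma, so the next two results involve no iterates, stopping times or tolerances.

\begin{proposition}\label{prop:iid}
Let $a>0$, $n\ge1$ and $\tilde n=\lfloor(n-1)/(1+a\kappa\log n)\rfloor$. Then
\[
\epl(\cG,\sO_n)\le\frac{\sigma_{\cG,2}(\ED|\sO_{\tilde n})^2}{2\mu}
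+\frac{\widetilde\Delta}{n^a}.
\]
\end{proposition}

This is Lemma~\ref{lem:rec} iterated with $m=\tilde n$. Letting $m$ grow with the
sample size removes the logarithm.

\begin{proposition}\label{prop:fast}
Let $a,b\ge0$ and $n\ge2$, and suppose that $S_m\le a+b/m$ for $1\le m\le n$. Then
\[
\epl(\cG,\sO_n)\le\frac a{2\mu}
+\max\left\{\frac{4\kappa b}{\mu n},\ \widetilde\Delta\,e^{-n/(6\kappa)}\right\}.
\]
\end{proposition}

\paragraph{Comparison with the literature.} Propositions~\ref{prop:lower},
\ref{prop:upper} and~\ref{prop:iid} give Propositions 1, 3 and 4 of \citet{scaman}
with identical constants. Proposition~\ref{prop:fast} implies their Proposition 5,
which has a sum in place of the maximum and $6$ in place of $4$. Their hypothesis
on $S_m$ is likewise used at every batch size. Feeding fresh batches to a general
mean estimator appears in \citet{prasad}, and growing batches are analysed by
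\citet{friedlander} and \citet{byrd}. Our induction for
Proposition~\ref{prop:fast} spends half of the contraction on absorbing the noise,
a device found in \citet{byrd} and \citet[Section 5]{bottou}.

\section{APPLICATION TO SUPERVISED AND TRANSFER LEARNING}\label{sec:app}

Let $\cG_{\rm Bnd}$ be the class of measurable functions whose range lies in some
ball of radius $B$. Take $\sO(g,z)=g(z)$, with $z$ drawn from a training
distribution $\cD'$, and let $d_{\rm TV}$ denote the total variation distance.

\begin{proposition}\label{prop:app}
For $n\ge2$,
\[
\epl(\cG_{\rm Bnd},\sO_n)\le
\frac{B^2}{\mu}\left(2\,d_{\rm TV}(\cD,\cD')^2+\frac{5\kappa}{n}\right).
\]
\end{proposition}

Supervised learning is the case $\cD'=\cD$. There, Proposition 7 of \citet{scaman}
has the constant $11$ in place of $5$.

\section{CONCLUSION}

All the upper bounds of the main theorem follow from the inequality for a single
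gradient step. When the data are reused, it preserves the invariant
$R\le\delta+c$. When the data are fresh, it passes to the minimax risks themselves.
The argument does not address whether the factor $\kappa$ in the i.i.d.\ bounds is
necessary.

\begin{thebibliography}{99}

\bibitem[Arjevani et~al.(2023)]{arjevani}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro and B.~Woodworth
(2023). Lower bounds for non-convex stochastic optimization.
\emph{Mathematical Programming}, 199:165--214.

\bibitem[Bottou et~al.(2018)]{bottou}
L.~Bottou, F.~E. Curtis and J.~Nocedal (2018). Optimization methods for large-scale
machine learning. \emph{SIAM Review}, 60(2):223--311.

\bibitem[Byrd et~al.(2012)]{byrd}
R.~H. Byrd, G.~M. Chin, J.~Nocedal and Y.~Wu (2012). Sample size selection in
optimization methods for machine learning. \emph{Mathematical Programming},
134:127--155.

\bibitem[Friedlander and Schmidt(2012)]{friedlander}
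M.~P. Friedlander and M.~Schmidt (2012). Hybrid deterministic-stochastic methods
for data fitting. \emph{SIAM Journal on Scientific Computing}, 34(3):A1380--A1405.

\bibitem[Gao et~al.(2025)]{gao}
C.~Gao, A.~Lowy, X.~Zhou and S.~J. Wright (2025). Optimal rates for robust
stochastic convex optimization. In \emph{FORC}, LIPIcs 329, article 9.

\bibitem[Karimi et~al.(2016)]{karimi}
H.~Karimi, J.~Nutini and M.~Schmidt (2016). Linear convergence of gradient and
proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. In
\emph{ECML PKDD}, 795--811.

\bibitem[Kuruzov et~al.(2022)]{kuruzov}
I.~A. Kuruzov, F.~S. Stonyakin and M.~S. Alkousa (2022). Gradient-type methods for
optimization problems with Polyak--\L{}ojasiewicz condition: early stopping and
adaptivity to inexactness parameter. arXiv:2212.04226.

\bibitem[Polyak(1963)]{polyak63}
B.~T. Polyak (1963). Gradient methods for the minimisation of functionals.
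\emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878.

\bibitem[Polyak et~al.(2022)]{polyak22}
B.~T. Polyak, I.~A. Kuruzov and F.~S. Stonyakin (2022). Stopping rules for gradient
methods for non-convex problems with additive noise in gradient. arXiv:2205.07544.

\bibitem[Prasad et~al.(2020)]{prasad}
A.~Prasad, A.~S. Suggala, S.~Balakrishnan and P.~Ravikumar (2020). Robust
estimation via robust gradient estimation. \emph{Journal of the Royal Statistical
Society B}, 82(3):601--627.

\bibitem[Scaman et~al.(2024)]{scaman}
K.~Scaman, M.~Even, B.~Le~Bars and L.~Massouli\'e (2024). Minimax excess risk of
first-order methods for statistical learning with data-dependent oracles. In
\emph{AISTATS}, PMLR 238:3709--3717. arXiv:2307.04679.

\end{thebibliography}

\appendix

\section{Proofs for general oracles}

\subsection{The lower bound}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
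For $g\in\cG$, the loss $\frac\mu2\|x\|^2+\langle x,g(\xi)\rangle$ has gradient
$g+\mu x\in\cG$. Its objective lies in $\cF_{\rm sc}$ and has
$R(x)=\|\mu x+\ED(g)\|$. A query at $x$ is answered by $\tau(\sO(g,z),\mu x)$.

Take any algorithm with finite worst-case risk. Let $X(o,r)$ be its output with
seed $r$ when each query $x$ is answered by $\tau(o,\mu x)$, and set $X(o,r)=0$ if
this run never stops. The map $X$ is measurable, being a finite composition of
measurable maps on the event of stopping at any given round. Put
$\varphi(o)=-\mu\,\E_r[X(o,r)]$, or $0$ if $X(o,\cdot)$ is not integrable. For each
$g$, the output $\hat x$ equals $X(\sO(g,z),r)$ almost surely and is square
integrable. Jensen's inequality in $r$ therefore gives
\[
\E[{\rm err}_\varphi(g,z)^2]\le\E\|\mu\hat x+\ED(g)\|^2=\E[R(\hat x)^2].
\]
Take the supremum over $g$, then the infimum over algorithms.
\end{proof}

\subsection{The upper bound}

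We use the classical one-step inequality \citep[Lemma 2.1]{friedlander}.

\begin{lemma}\label{lem:step}
For $\cL\in\cF_{\rm pl}$ and $x,v\in\R^d$,
\[
R(x-v/L)^2\le\rho R(x)^2+(1-\rho)\|v-\nabla\cL(x)\|^2.
\]
\end{lemma}

\begin{proof}
Smoothness gives
\[
\cL(x-v/L)-\cL(x)\le-\frac{\langle\nabla\cL(x),v\rangle}{L}+\frac{\|v\|^2}{2L}
=\frac{\|v-\nabla\cL(x)\|^2-\|\nabla\cL(x)\|^2}{2L}.
\]
Multiply by $2\mu$ and apply \eqref{eq:pl}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:upper}}]
The grid is countable. Hence, for almost every $z$, the inequality in
\eqref{eq:envelope} holds for all the functions $\nabla\ell_{[x]}$ at once. Fix
such a $z$ and put $\delta=D_\varphi(z)+\eta$, which we may assume finite. By
smoothness, $\|v(x)-\nabla\cL(x)\|\le\delta$ for every $x$.

The inequality $R(x)\le\delta+c$ holds initially by \eqref{eq:pl}. Each pass
through the loop preserves it, since Lemma~\ref{lem:step} gives
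\[
R\big(x-v(x)/L\big)^2\le\rho(\delta+c)^2+(1-\rho)\delta^2
=\delta^2+2\rho\delta c+\rho c^2\le(\delta+\sqrt\rho\,c)^2.
\]
As $\rho<1$, the loop ends, and then $R(\hat x)\le\delta+\eta=D_\varphi(z)+2\eta$.
Thus $\E[R(\hat x)^2]^{1/2}\le\E[D_\varphi^2]^{1/2}+2\eta$ for every
$\cL\in\cF_{\rm pl}$. Take the infimum over $\varphi$ and $\eta$.
\end{proof}

\begin{remark}\label{rem:grid}
If \eqref{eq:envelope} holds outside a single null set for all $g$, the rounding
can be dropped. The original proof uses the supremum in this way. With a lattice
supremum, however, an iterate that depends on $z$ can fall on an exceptional set.
For example, let $\cG$ be the real constants, $z$ uniform on $[0,1]$, and $\varphi$
the identity. Let $\sO(g,z)=g+z$, except that $\sO(-z,z)=2$. Then $D_\varphi(z)=z$.
On $\cL(x)=x^2/2$ with $L=1$, unrounded descent from $0$ makes its second query at
$-z$, where the error is $2+z$.
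\end{remark}

\section{Proofs for i.i.d.\ oracles}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rec}}]
Take any algorithm for $\sO_k$ with finite worst-case risk, and any estimator
$\varphi$ for $\sO_m$. Given $\sO_{k+m}$, run the algorithm on the first $k$
components of the answers, and call its output $x$. Query $x$, apply $\varphi$ to
the last $m$ components to obtain $v$, and return $x-v/L$. The point $x$ is
independent of the last $m$ seeds $z'$, and $\nabla\ell_x\in\cG$. Conditioning on
$x$ in Lemma~\ref{lem:step} therefore gives
\[
\E[R(x-v/L)^2]\le\rho\,\E[R(x)^2]
+(1-\rho)\sup_{g\in\cG}\E[{\rm err}_\varphi(g,z')^2].
\]
Take the supremum over $\cF_{\rm pl}$, then the infima over the algorithm and
$\varphi$.
\end{proof}

In the next two proofs, we may assume that the claimed bound is finite. Recall that
$M_n$ is non-increasing and that $M_1\le2\mu\widetilde\Delta$.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:iid}}]
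Let $T=\lceil a\kappa\log n\rceil$, so that $1+T\tilde n\le n$ and
$\rho^T\le n^{-a}$. Applying Lemma~\ref{lem:rec} $T$ times with $m=\tilde n$ gives
\[
M_n\le M_{1+T\tilde n}\le S_{\tilde n}+\rho^TM_1
\le S_{\tilde n}+2\mu\widetilde\Delta\,n^{-a}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:fast}}]
Let $q=1-1/(2\kappa)$, so that $\rho\le q^2$ and $1-\rho=2(1-q)$. We show by
induction on $T\ge0$ that, for all integers $1\le k\le n$,
\[
M_{T+k}\le a+U,\qquad\text{where }U=\max\{q^TM_1,\ 4\kappa b/k\}.
\]
For $T=0$, this follows from $M_k\le M_1$. For $T\ge1$, let
$m=\lceil k/(2\kappa)\rceil$ and $j=k+1-m$. Then $1\le m\le k$ and
$S_m\le a+b/m\le a+U/2$. Since $qk<j\le k$, the induction hypothesis for $(T-1,j)$
gives $M_{T+k-m}\le a+U/q$. By Lemma~\ref{lem:rec},
\[
M_{T+k}\le a+\rho U/q+(1-\rho)U/2\le a+qU+(1-q)U=a+U.
\]
Finally, take $T=\lfloor n/2\rfloor\ge n/3$ and $k=\lceil n/2\rceil$. Then
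$q^T\le e^{-n/(6\kappa)}$ and $4\kappa b/k\le8\kappa b/n$, and dividing by $2\mu$
gives the claim.
\end{proof}

\section{Proof for Section~\ref{sec:app}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:app}}]
As an estimator of $\ED(g)$, the mean of $m$ observations has bias at most
$2B\,d_{\rm TV}(\cD,\cD')$ and variance at most $B^2/m$. A single observation has
error at most $2B$, so $\widetilde\Delta\le2B^2/\mu$. Apply
Proposition~\ref{prop:fast} with $a=4B^2d_{\rm TV}(\cD,\cD')^2$ and $b=B^2$, and
use $2e^{-n/(6\kappa)}\le12\kappa/(en)\le5\kappa/n$.
\end{proof}

\end{document}
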